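# Counting Bad Episodes in Worst Path Reinforcement Learning: Minimax Rates and the Limits of Greedy Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

In Worst Path RL, studied by Du, Wang and Huang, an agent who knows the environment can collect at least the optimal value $V^*$ in every episode. We ask how many episodes a learning agent must end below $V^*-\varepsilon$ over an infinite run. Regret in this model grows without bound as transition probabilities shrink, but this count does not. For $S$ states, $A$ actions and horizon $H\ge4$, we show that its minimax value is

$$
SA\cdot\min\Big\{S,\ \frac{H^2}{\varepsilon},\ \sqrt{\frac{A^{H-3}}{\varepsilon}}\Big\}
$$

up to factors polylogarithmic in $S$. At $\varepsilon=0$ it is $\Theta(S^2A)$, and the greedy algorithm MaxWP is optimal. For $\varepsilon>0$, MaxWP can be polynomially suboptimal, and we give an efficient algorithm, BalanceWP, that attains the rate. We also show that no single algorithm is near-optimal for all $\varepsilon$, and we determine the rate when a feasible target is known in advance.

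## 1 Introduction

Risk-sensitive Reinforcement Learning (RL) is intended for tasks in which a good average does not excuse a bad outcome. Its most cautious form is Worst Path RL (Du et al., 2023), the limit of Iterated CVaR RL as the risk level tends to zero. Here a policy is scored by the smallest return it can produce. The optimal value $V^*$ is therefore a guarantee about every episode: under an optimal treatment plan, no patient does worse than $V^*$.

Du et al. measure a learner by regret, which charges a policy for its worst path whether or not that path occurs. They prove that this regret is independent of the number of episodes, but must scale inversely with the smallest visitation and transition probabilities. That leaves a basic question unanswered:

*How many times does a learner actually break the guarantee?*

We call an episode with return below $V^*-\varepsilon$ a *shortfall*. Rare transitions are slow to discover, but they also rarely cause harm. One may therefore hope to bound the number of shortfalls without reference to any probabilities.

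Finding the best bound raises two difficulties. (i) The learner does not know $V^*$, so it cannot tell which episodes were shortfalls. (ii) A bad return need not rule out any action. The same state-action pair may be needed later, after more reward has been collected, and may then cause another shortfall.

Our contributions are as follows.

- We determine the minimax number of shortfalls in all of $S,A,H,\varepsilon$, up to polylogarithmic factors in $S$. At $\varepsilon=0$, a number of shortfalls proportional to the number of possible transitions is unavoidable, already for $H=4$.
- We design BalanceWP, whose count grows as $\varepsilon^{-1/2}$, up to logarithms, at a fixed horizon. The count of MaxWP grows as $\varepsilon^{-1}$ until it saturates. This loss is shared by every algorithm whose count is bounded at $\varepsilon=0$.
- If the learner is told a feasible target, we show that the minimax number of episodes below it is $\widetilde\Theta(SA\min\{S,A^{H-3}\})$.

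All proofs are in the Appendix.

## 2 Related Work

**Worst Path and Iterated CVaR RL.** Heger (1994) proposes Q-learning for the worst-case criterion. Du et al. (2023) give the regret bounds described above. With a generative model, Deng et al. (2025) obtain sample complexity $\widetilde\Theta(SA/p_{\min})$, where $p_{\min}$ is the smallest positive transition probability. Wang et al. (2026) transfer this rate to KL-robust RL with a large radius. Xu et al. (2023) and Chen et al. (2024) treat positive risk levels. These works evaluate policies by their risk-adjusted values. To our knowledge, the minimax number of realized shortfalls has not been studied.

**Mistake Bounds and Realized Returns.** Counting errors over an infinite run goes back to Littlestone (1988). In tabular deterministic systems, the number of suboptimal episodes is linear in $SA$ (Wen & Van Roy, 2013). In risk-neutral RL, one algorithm can have a near-optimal dependence on $\varepsilon$ for all $\varepsilon$ at once (Dann et al., 2017). We show that both properties fail here. Tian et al. (2021) compare returns with the minimax value of a Markov game, with bounds that grow with the number of episodes.

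**Techniques.** Paying for lost reward with decreases of optimistic values (Lemma 2) is a standard argument in real-time search (Korf, 1990; Koenig, 2001). It gives the first two terms of our upper bound. The third term and the lower bounds are the main new results. Our algorithm tracks the reward still needed, as in Bäuerle & Ott (2011), and uses multiplicative weights on specialists (Freund et al., 1997). Our lower bound uses path copying from persistent search trees (see Sarnak & Tarjan, 1986).

## 3 Problem Formulation

**Worst Path RL.** An episodic MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. The deterministic rewards $r(s,a)\in[0,1]$ are known, and the time-homogeneous kernel $p$ is unknown. With $V^*_{H+1}=0$, define

$$
Q^*_h(s,a)=r(s,a)+\min_{s':\,p(s'|s,a)>0}V^*_{h+1}(s'),\qquad V^*_h(s)=\max_aQ^*_h(s,a).
$$

We write $V^*=V^*_1(s_1)$.

**Shortfalls.** Let $G_k$ be the return of episode $k$, and let

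$$
N_\varepsilon=\#\{k\ge1:\ G_k<V^*-\varepsilon\}.
$$

An algorithm may randomize and may use the whole history, including the current episode. Throughout, $S\ge256$, $A\ge2$, $H\ge4$ and $0\le\varepsilon\le1/10$. The notation $\widetilde\Theta$ hides only powers of $\log S$. We set

$$
\Gamma=\min\Big\{S,\ H^2/\varepsilon,\ \sqrt{A^{H-3}/\varepsilon}\Big\},
$$

with $\Gamma=S$ when $\varepsilon=0$.

**Optimistic Values.** Let $\mathcal N^k(s,a)$ be the set of successors of $(s,a)$ seen before episode $k$. With $\hat V^k_{H+1}=0$, define

$$
\hat Q^k_h(s,a)=r(s,a)+\min_{s'\in\mathcal N^k(s,a)}\hat V^k_{h+1}(s'),\qquad \hat V^k_h(s)=\max_a\hat Q^k_h(s,a). \tag{1}
$$

We take the minimum over an empty set to be $H-h$. The algorithm MaxWP of Du et al. acts greedily with respect to $\hat Q^k$.

## 4 Worst Path RL with Shortfall Minimization

### 4.1 Algorithm BalanceWP and Shortfall Upper Bound

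BalanceWP sets a target just below its optimistic value. At each step it considers all actions that might still meet the target, and it spreads its failures evenly among them.

> **Algorithm 1: BalanceWP**
>
> **Input:** $\varepsilon>0$. Put $\kappa=\varepsilon/3$. Round all rewards down to multiples of $\kappa/H$, and use the rounded rewards below. Let $\mathcal T$ be the set of multiples of $\kappa/H$ in $[-H,H]$.
>
> For each episode $k=1,2,\dots$:
>
> 1. Compute (1). The *target* $v_k$ is $\hat V^k_1(s_1)$ rounded down to a multiple of $\kappa$.
> 2. If $k=1$ or $v_k\ne v_{k-1}$, start a new *phase*: set $w_h(s,a,\tau)=1$ for all $h,s,a$ and $\tau\in\mathcal T$.
> 3. At step $h$, the *requirement* is $\theta_h=v_k-\sum_{j<h}r(s_j,a_j)$. The *eligible* actions are $\mathcal A_h=\{a:\hat Q^k_h(s_h,a)\ge\theta_h\}$. Play an eligible action maximizing $\sum_{\tau\ge\theta_h}w_h(s_h,a,\tau)$. If there is none, maximize $\hat Q^k_h(s_h,\cdot)$.
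> 4. The episode is a *failure* if its rounded return is below $v_k$. In that case, for every $h$ with $\mathcal A_h\neq\emptyset$ and every $\tau\ge\theta_h$:
>    - multiply $w_h(s_h,a_h,\tau)$ by $1-\frac1H$;
>    - multiply $w_h(s_h,a,\tau)$ by $1+\frac1{H(A-1)}$ for each $a\in\mathcal A_h\setminus\{a_h\}$.

Each episode takes time polynomial in $S,A,H$ and $1/\varepsilon$.

**Theorem 1 (Shortfall Upper Bound).** *For $\varepsilon>0$, every run of BalanceWP satisfies*

$$
N_\varepsilon=O\Big(SA\min\Big\{S,\ \frac{H^2}{\varepsilon},\ \sqrt{\frac{A^{H-3}}{\varepsilon}}\;H^{3/2}\log\frac{AH}{\varepsilon}\Big\}\Big)=O\big(SA\,\Gamma\log^{5/2}S\big).
$$

*Every run of MaxWP satisfies $N_0\le S^2A$ and $N_\varepsilon\le SAH^2/(2\varepsilon)$.*

**Remark 1.** The bounds are deterministic. They remain valid if an adaptive adversary chooses each successor from the support of $p$.

*Proof sketch of Theorem 1.* A shortfall under a target far above $V^*$ forces a large decrease of the optimistic values, so there are few of these. Only a few targets lie near $V^*$, and we bound the number of failures under each one.

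Call a failure *unexplained at step $h$* if its requirement at that step still looks attainable. By balancing, about a $1/A$ share of these failures used the action that now looks best. Those failures are also unexplained at step $h+1$. No failure is unexplained at step $H$, so a backward recursion bounds the failures per target by about $SA^{H-2}$. Combining the two estimates gives the square root. □

### 4.2 Shortfall Lower Bound

**Theorem 2 (Shortfall Lower Bound).** *For every algorithm there is an MDP with $\mathbb E[N_\varepsilon]=\Omega(SA\,\Gamma/\log^2S)$. For every algorithm there is also an MDP with $\mathbb E[N_0]=\Omega(S^2A)$.*

**Theorem 3 (Price of Exactness).** *Suppose that $\mathbb E[N_0]$ is bounded over all MDPs for some algorithm, as it is for MaxWP. Then for every $\varepsilon>0$ there is an MDP on which this algorithm has $\mathbb E[N_\varepsilon]=\Omega(SA\min\{S,1/\varepsilon\})$.*

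**Remark 2.** Theorems 1 and 2 give the minimax rate $\widetilde\Theta(SA\,\Gamma)$. For $A=2$, $H=4$ and $\varepsilon=1/S$, this rate is $\widetilde\Theta(S^{3/2})$, while MaxWP suffers $\Theta(S^2)$ in the worst case. An algorithm that was near-optimal for every $\varepsilon>0$ would have bounded $\mathbb E[N_0]$, by monotone convergence. Theorem 3 shows that no such algorithm exists.

*Lower Bound Analysis.* Take $H=4$. The initial state leads at random to one of several entries, each much rarer than the previous one. At an entry, the agent either takes a sure exit or moves to one of $\Theta(S)$ bandit states.

Each new exit pays slightly less than the previous one, so taking it forever might produce infinitely many shortfalls. The learner must therefore search the bandit states, at a cost of $\Omega(SA)$ bad episodes. Each new entry also pays more on the way to the bandit states. This makes all outcomes seen so far harmless, and the search starts again.

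To force $R$ searches, the exits must span about $R\varepsilon$. Consecutive entries must differ by more than that span, so we need $R^2\varepsilon\lesssim1$. With a longer horizon, a decision tree lets about $A^{H-3}$ searches share one exit value.

## 5 Worst Path RL with a Known Target

Suppose the learner is given a number $v$ and is promised that $v\le V^*$. It can then recognize its bad episodes.

**Theorem 4 (Known Target).** *The minimax expected number of episodes with $G_k<v$ is $\widetilde\Theta(SA\min\{S,A^{H-3}\})$.*

**Remark 3.** For fixed $A$ and $H$, knowing $V^*$ reduces the exact count from quadratic to nearly linear in $S$. Up to logarithms, this advantage disappears once $H\ge3+\log_AS$.

## 6 Conclusion

The number of times a learner must break the worst path guarantee is $\widetilde\Theta(SA\,\Gamma)$, however long it runs. Greedy optimism is optimal at zero tolerance, but it cannot make full use of a positive tolerance at short horizons.

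Our hard instances use very small probabilities, so their shortfalls are spread over very many episodes. The rate for a prescribed number of episodes remains open. So do the exact logarithmic factors, and whether Markov policies can match BalanceWP, which tracks the reward collected so far.

## References

- N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.*, 2011.
- Y. Chen et al. Provably efficient iterated CVaR reinforcement learning with function approximation and human feedback. *ICLR*, 2024.
- C. Dann, T. Lattimore and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.
- Z. Deng, S. Khan and S. Zou. Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. *AISTATS*, 2025.
- Y. Du, S. Wang and L. Huang. Provably efficient risk-sensitive reinforcement learning: Iterated CVaR and worst path. *ICLR*, 2023.
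- Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
- M. Heger. Consideration of risk in reinforcement learning. *ICML*, 1994.
- S. Koenig. Minimax real-time heuristic search. *Artificial Intelligence*, 2001.
- R. Korf. Real-time heuristic search. *Artificial Intelligence*, 1990.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- N. Sarnak and R. Tarjan. Planar point location using persistent search trees. *Commun. ACM*, 1986.
- Y. Tian, Y. Wang, T. Yu and S. Sra. Online learning in unknown Markov games. *ICML*, 2021.
- Y. Wang, Z. Deng, N. Bastian and S. Zou. Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592, 2026.
- Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. *NeurIPS*, 2013.
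- W. Xu, X. Gao and X. He. Regret bounds for Markov decision processes with recursive optimized certainty equivalents. *ICML*, 2023.

# Appendix

## A Proofs of the Upper Bounds

In Sections A.1 and A.2, all values and returns refer to the reward function that the algorithm uses.

### A.1 Overestimation and Deficit

The first lemma is essentially due to Du et al. (2023).

**Lemma 1 (Overestimation).** *We have $\hat Q^k_h\ge\hat Q^{k+1}_h\ge Q^*_h$, and likewise for $\hat V$. Moreover, $0\le\hat Q^k_h(s,a)-r(s,a)\le H-h$.*

*Proof.* Use backward induction on $h$. The sets $\mathcal N^k(s,a)$ increase with $k$ and lie in the support of $p(\cdot|s,a)$. All values at step $h+1$ lie in $[0,H-h]$. □

**Lemma 2 (Deficit).** *Suppose that each episode $k$ has a target $v_k\le\hat V^k_1(s_1)$. With $\theta_h=v_k-\sum_{j<h}r(s_j,a_j)$, suppose that its actions satisfy*

$$
\hat Q^k_h(s_h,a_h)\ge\min\{\theta_h,\hat V^k_h(s_h)\}. \tag{2}
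$$

*Then $\sum_k(v_k-G_k)^+\le SAH^2/2$, and at most $S^2A$ episodes have $G_k<v_k$.*

*Proof.* Fix $k$ and let $\delta_h=(\theta_h-\hat V^k_h(s_h))^+$. Then $\delta_1=0$ and $\delta_{H+1}=(v_k-G_k)^+$. By (1) and Lemma 1,

$$
\hat Q^{k+1}_h(s_h,a_h)\le r(s_h,a_h)+\hat V^k_{h+1}(s_{h+1}).
$$

Together with (2), this gives

$$
\theta_{h+1}-\hat V^k_{h+1}(s_{h+1})\le\theta_h-\hat Q^{k+1}_h(s_h,a_h)\le\delta_h+(\hat Q^k_h-\hat Q^{k+1}_h)(s_h,a_h).
$$

The right side is nonnegative, so it bounds $\delta_{h+1}$. Hence

$$
(v_k-G_k)^+\le\sum_{h=1}^H(\hat Q^k_h-\hat Q^{k+1}_h)(s_h,a_h).
$$

Each $\hat Q_h(s,a)$ decreases by at most $H-h$ in total, which proves the first claim. If $G_k<v_k$, then $\hat Q^{k+1}\ne\hat Q^k$, so the episode revealed a new triple $(s,a,s')$. This proves the second claim. □

Both MaxWP and BalanceWP satisfy (2).

### A.2 Balancing and Unexplained Failures

Fix a phase of BalanceWP with target $v$, and let $L=\ln(A|\mathcal T|)$. All failures in this subsection belong to this phase. The only property of $\mathcal T$ that we use is that it is finite and contains every requirement.

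**Lemma 3 (Balancing).** *Fix $h,s,a$, a real number $\tau$ and a time in the phase. Let $n$ count the failures so far in which $s_h=s$, $\theta_h\le\tau$ and $a\in\mathcal A_h$. Let $n'$ count those among them with $a_h=a$. Then*

$$
n\le\frac{H+1}{H-1}\,A\,n'+(H+1)AL.
$$

*Proof.* Assume $n>0$, and round $\tau$ down to an element of $\mathcal T$. This changes neither count.

Consider one update at $(h,s)$, and let $W=\sum_{\tau'\ge\theta_h}w_h(s,a_h,\tau')$. The played action loses weight $W/H$. Since it maximizes this sum among eligible actions, each other eligible action gains at most $W/(H(A-1))$. The total weight at $(h,s)$ therefore never increases, and

$$
w_h(s,a,\tau)=\Big(1-\frac1H\Big)^{n'}\Big(1+\frac1{H(A-1)}\Big)^{n-n'}\le e^L.
$$

Now use $-\ln(1-\frac1H)\le\frac1{H-1}$ and $\ln(1+\frac1{H(A-1)})\ge\frac1{(H+1)(A-1)}$. These give

$$
n-n'\le(H+1)(A-1)\Big(\frac{n'}{H-1}+L\Big),
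$$

which implies the claim. □

Let $K$ be an episode of the phase. An earlier failure $k$ is *unexplained at step $h$* at time $K$ if $\theta^k_h\le\hat V^K_h(s^k_h)$. Since $s^k_{h+1}\in\mathcal N^K(s^k_h,a^k_h)$, equation (1) gives, for $h<H$,

$$
\theta^k_h\le\hat Q^K_h(s^k_h,a^k_h)\quad\Longrightarrow\quad k\text{ is unexplained at step }h+1. \tag{3}
$$

**Lemma 4 (Unexplained Failures).** *At any time $K$ in the phase, at most $U:=20HLSA^{H-2}$ failures are unexplained at step 2.*

*Proof.* Let $U_h$ be the number of failures unexplained at step $h$. If $\theta_H\le\max_ar(s_H,a)$, the last action is eligible and the target is met. Thus $U_H=0$.

For $h<H$, fix a state $s$. Let $\tau=\hat V^K_h(s)$, and let $a$ maximize $\hat Q^K_h(s,\cdot)$. The unexplained failures with $s_h=s$ are those with $\theta_h\le\tau$. By Lemma 1, $a$ was eligible in all of them. By (3), those in which $a$ was played are unexplained at step $h+1$. Applying Lemma 3 and summing over $s$ gives

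$$
U_h\le\frac{H+1}{H-1}\,A\,U_{h+1}+(H+1)SAL.
$$

Since $(\frac{H+1}{H-1})^{H-3}\le e^2$ and $\sum_{i=0}^{H-3}A^i\le2A^{H-3}$, we obtain $U_2\le2e^2(H+1)LSA^{H-2}\le U$. □

The first step costs only a factor of order $\log A$, because its requirement is constant within the phase.

**Lemma 5 (Failures in a Phase).** *A phase has at most $B:=A+(1+\ln A)U$ failures.*

*Proof.* The eligible set at step 1 only shrinks during the phase. An eligible action has therefore taken part in every earlier update at step 1. It follows that the algorithm plays an eligible action with the fewest failures so far.

Consider any finite initial part of the phase. List the first-step actions that failed in it as $a^{(1)},a^{(2)},\dots$, from the latest last failure to the earliest. Let $f_i$ be the number of failures of $a^{(i)}$.

At the start of the last failure of $a^{(i)}$, the actions $a^{(1)},\dots,a^{(i)}$ are all eligible. Each has therefore already failed at least $f_i-1$ times. By (3), all these failures are unexplained at step 2. Lemma 4 gives $i(f_i-1)\le U$, and summing over $i\le A$ proves the claim. □

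### A.3 Proof of Theorem 1

For MaxWP, apply Lemma 2 with $v_k=V^*$.

For BalanceWP, rounding lowers every return by at most $\kappa$. Let $v_*$ be the optimal value under the rounded rewards, rounded down to a multiple of $\kappa$. Then $v_*\ge V^*-2\kappa$. By Lemma 1, the targets are nonincreasing and have the form $v_*+(j-1)\kappa$ with $j\ge1$.

Let $n_j$ count the shortfalls under the $j$-th of these targets. The rounded return of such an episode is below

$$
V^*-3\kappa\le v_*-\kappa=v_k-j\kappa.
$$

In particular, it is a failure. Lemmas 2 and 5 give

$$
N_\varepsilon\le S^2A,\qquad \sum_{j\ge1}j\,n_j\le C:=\frac{SAH^2}{2\kappa},\qquad n_j\le B.
$$

Thus $N_\varepsilon\le C$. Order the shortfalls by $j$. The $i$-th one has $j\ge i/B$, so $N_\varepsilon^2/(2B)\le C$. Since $L=O(\log(AH/\varepsilon))$, the bound $N_\varepsilon\le\sqrt{2BC}$ gives the third term.

Finally, if the third term attains the minimum in $\Gamma$, then $A^{H-3}/\varepsilon\le S^2$. In that case both $H$ and $\log(AH/\varepsilon)$ are $O(\log S)$. This gives the bound $O(SA\,\Gamma\log^{5/2}S)$. □

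## B Proofs of the Lower Bounds

All the lower bounds follow from one construction.

**Lemma 6 (Repeated Search).** *Let $R,T,m,d$ be positive integers. Put $n=RTm$ and $\Delta=\min\{\frac12,\frac m{4RT}\}$. Suppose that*

$$
d+4m-1\le H,\qquad 2Tm-1\le(A-1)A^{d-1},\qquad 28nd\le S,\qquad \varepsilon<\frac{\Delta}{2R}. \tag{4}
$$

*Let an algorithm satisfy $\mathbb E[N_\varepsilon]\le M<\infty$ on all MDPs. Then on some MDP, its expected number of episodes with $G_k\le V^*-\Delta/2$ is at least $n(A-1)S/80$.*

### B.1 The Instances

We use rewards in $[-\frac12,\frac12]$. Adding $\frac12$ to every reward shifts all returns and $V^*$ equally. Unspecified rewards are zero.

The construction has $n$ *rounds*. Round $t=(\lambda-1)m+i$ has *level* $\lambda\in[\Lambda]$, where $\Lambda=RT$, and *slot* $i\in[m]$. Level $\lambda$ belongs to *stage* $e=\lceil\lambda/T\rceil\in[R]$. For integers $l$ and $0\le e\le R$, define

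$$
\phi(l)=\mathbf 1\{l\not\equiv H-3m-d \pmod m\},\qquad \beta=-\Delta\phi(0),\qquad c_e=\beta+\Delta\Big(1-\frac e{2R}\Big).
$$

On a first reading one may take $m=1$. Then $\phi\equiv0$, and every chain below is a single state.

Besides $s_1$ and an absorbing sink, the states are as follows.

**Entry chains.** Each level has a deterministic chain $x_{\lambda,1}\to\dots\to x_{\lambda,2m-1}$. Its last $m$ states each pay $\lambda\Delta/m$. The one exception is action 1 at $x_{\lambda,m}$, the *exit*, which pays $c_e$ and leads to the sink. We write $x_t=x_{\lambda,i}$.

**Bandit states.** There are $J=2Tm-1$ disjoint *groups*, each of $b=\lfloor S/(2J)\rfloor$ states. Since $J\le S/14$, we have $Jb\ge S/4$.

**Terminal chains.** For $0\le\lambda\le\Lambda+1$ there is a deterministic chain $y_{\lambda,1}\to\dots\to y_{\lambda,2m-1}$. Its last $m$ states each pay $-\lambda\Delta/m$. Each chain continues at $o_1$ on a common cycle $o_1\to\dots\to o_m\to o_1$, where $o_l$ pays $\Delta(\phi(l)-\phi(l-1))$. We write

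$$
z_t=y_{\lambda,m+1-i},\qquad z_0=y_{0,m},\qquad z_\infty=y_{\Lambda+1,m},
$$

and regard $z_0$ as having level 0 and slot 1.

**Trees.** Give each group a distinct *address*, which is a sequence of $d$ actions not starting with action 1. This is possible by (4). The state $x_{\lambda,2m-1}$ is the root of a decision tree that *contains* some of the groups. Following the address of a contained group leads to a uniformly random state of that group. All other tree actions lead to $z_\infty$, apart from the exit when $m=1$.

The first tree of each stage contains all groups and uses at most $Jd$ new states. Each round will *select* one group. The next tree in the stage omits the $m$ groups selected at the preceding level. We build it by copying the nodes on their $m$ addresses and sharing all other nodes. This uses at most $md$ new states.

The number of states outside the groups is at most

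$$
2+m+2n+(2n+4m)+3nd\le14nd\le S/2.
$$

All rewards lie in $[-\frac12,\frac12]$ and are independent of the selections.

In every instance, $s_1$ leads only to states $x_t$, and bandit states lead only to states among $z_0,\dots,z_n$. The *entry* of an episode is its state at step 2. Its *terminal* is the successor of its bandit state, if it visits one.

Consider entry $x_t$ and terminal $z_{t'}$, with levels $\lambda,\lambda'$ and slots $i,i'$. The terminal chain ends at step $3m+d-i+i'\le H$. The remaining rewards on the cycle telescope, so the return is

$$
\beta+\Delta\big(\lambda-\lambda'+\mathbf 1\{i\ne i'\}\big).
$$

We obtain the following properties.

- **(P1)** If $t'=t$, the return is $\beta$.
- **(P2)** If $t'\ne t$ and $\lambda'\le\lambda$, the return is at least $\beta+\Delta=c_0$.
- **(P3)** An episode sent to $z_\infty$ has return at most $\beta$.
- **(P4)** Every entry can reach its exit, so $V^*\ge c_R=\beta+\Delta/2$.

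Let $X_t$ count the episodes with entry $x_t$ and terminal $z_t$. By (P1) and (P4), their returns are at most $V^*-\Delta/2$. In particular, they are shortfalls.

### B.2 Proof of Lemma 6

We construct kernels $p_1,\dots,p_n$ such that, under $p_t$,

$$
\mathbb E[X_u]>\frac{(A-1)Jb}{20}\qquad\text{for all }u\le t. \tag{5}
$$

The $X_u$ count disjoint sets of episodes, so $p_n$ proves the lemma. We start from a kernel $p_0$ that sends $s_1$ to $x_1$ and every bandit state to $z_0$.

**The perturbation.** Consider round $t$, at level $\lambda$ of stage $e$. If it is the first round of its level, build the tree of that level. For $t>1$ this changes only unreachable states.

A group selected earlier in stage $e$ is *closed* if it was selected at an earlier level, and *reserved* if it was selected at level $\lambda$. The remaining groups are *candidates*. Their number $J'$ satisfies $J'\ge Tm\ge J/2$. The current tree contains exactly the reserved groups and the candidates.

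Draw independent uniform *secrets*: a candidate group $g_t$, which is the group selected in this round, and an action $\sigma_t(s)$ for every state $s$ in a candidate group. For $q_0\ge q_1\ge q_2>0$, modify $p_{t-1}$ as follows.

1. From $s_1$, go to $x_t$ with probability $q_0$.
2. From a state in a reserved group, go to $z_t$ with probability $q_0$.
3. From a state $s$ in a candidate group $g$, under action $a$, there are three disjoint new events:
   - With probability $q_0$, go to a uniform element of $\{z_0,\dots,z_{t-1}\}$.
   - With probability $q_1$, an *action guess* occurs. It is right if $a=\sigma_t(s)$.
   - With probability $q_2$, a *group guess* occurs. It is right if $g=g_t$.

   A right guess leads to $z_0$, and a wrong guess leads to $z_t$.

With the remaining probability, each transition follows $p_{t-1}$. Set

$$
q_1=\frac{q_0}{200n(M+1)},\qquad q_2=\frac{q_1}{4b(M+1+S)}.
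$$

For a fixed algorithm, the expected contribution of the first $K$ episodes to $X_u$ is a polynomial in the kernel. Hence $\mathbb E[X_u]$ is lower semicontinuous in the kernel. We may therefore choose $q_0\le1/3$ so small that (5) persists for all $u<t$ and all values of the secrets.

It remains to prove (5) for $u=t$ on average over the secrets of round $t$. We then fix secrets that attain the average.

**Step 1: the exit is a shortfall.** Let $u\le t$ be a round of stage $e$. From $x_u$, the agent can go to $g_u$ and play $\sigma_u$. At the end of round $u$, these actions lead only to terminals $z_{u'}$ with $u'<u$. Later rounds of the stage add to them only other terminals of the same level as $u$. By (P2), this strategy guarantees $c_0$.

Entries from earlier stages guarantee $c_{e-1}$ by exiting. Thus, for all values of the secrets,

$$
V^*\ge c_{e-1}=c_e+\frac{\Delta}{2R}>c_e+\varepsilon.
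$$

**Step 2: almost all wrong guesses count toward $X_t$.** Call an episode *stray* if it has entry $x_t$ and visits no candidate, or if it has entry $x_u$ with $u<t$ and visits a candidate.

An episode of the first kind exits, goes to $z_\infty$, or visits a reserved group. The first two outcomes are shortfalls by Step 1 and (P3). The third leads to terminal $z_t$ with probability $q_0$. An episode of the second kind has terminal $z_u$ with probability at least $q_0/n$.

So once an episode is known to be stray, it is a shortfall with conditional probability at least $q_0/n$. The expected number of stray episodes is therefore at most $Mn/q_0$. The expected number of guesses in them is at most $2q_1Mn/q_0\le1/100$.

Every other wrong guess is counted by $X_t$. If $F$ is the total number of wrong guesses, then

$$
\mathbb E[F]\le\mathbb E[X_t]+\tfrac1{100}\le M+1. \tag{6}
$$

**Step 3: many groups are guessed.** Almost surely, $x_t$ is the entry infinitely often and only finitely many episodes are stray. So infinitely many group guesses occur. By (6), only finitely many are wrong, and hence one is right.

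The interaction depends on each secret only through the answers to guesses about it. By Lemma 7 in Section C, the expected number of distinct groups guessed is at least

$$
\frac{J'-1}{2}+1\ge\frac{J'}2.
$$

**Step 4: guessed groups have been searched.** Call a state *solved* once a right action guess has occurred there. Call a group solved once all its states are solved.

A visit to an unsolved candidate group produces an action guess at an unsolved state with probability at least $q_1/b$. Each such guess is wrong or solves a new state. By (6), the expected number of these visits is at most $b(M+1+S)/q_1$. By the choice of $q_2$, the probability that a group guess ever occurs in an unsolved group is at most $1/4$.

Combining this with Step 3, the expected number of solved groups is at least $J'/2-J'/4\ge J/8$. So at least $Jb/8$ states are solved in expectation. Applying Lemma 7 to each $\sigma_t(s)$ gives $\mathbb E[F]\ge(A-1)Jb/16$. By (6),

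$$
\mathbb E[X_t]\ge\frac{(A-1)Jb}{16}-\frac1{100}>\frac{(A-1)Jb}{20}.
$$

This completes the induction. □

### B.3 Proofs of Theorems 2, 3 and 4

Put $D=\lceil\log_2S\rceil$ and $\bar S=S/(28D)$. Since $S\ge256$, we have $\bar S\ge1$.

*Proof of Theorem 2.* We may assume that $\mathbb E[N_\varepsilon]$ is bounded over all MDPs. The episodes counted in Lemma 6 are shortfalls, so it suffices to satisfy (4) with $n$ large.

**Case (1): $\varepsilon=0$.** Take $T=m=d=1$ and $R=\lfloor S/28\rfloor$. Then $n=\Omega(S)$.

**Case (2): $\varepsilon>0$ and $H\ge8D$.** Take

$$
R=1,\qquad d=D,\qquad m=\lfloor\min\{H/8,\bar S\}\rfloor,\qquad T=\Big\lfloor\min\Big\{\frac m{10\varepsilon},\frac{\bar S}m\Big\}\Big\rfloor .
$$

Then $d+4m\le H$, $2Tm\le2^{D-1}$, $n\le\bar S$ and $\varepsilon<\min\{\frac14,\frac m{8T}\}$. So (4) holds, and $n=\Omega(\min\{\bar S,H^2/\varepsilon\})$.

**Case (3): $\varepsilon>0$ and $H<8D$.** Take $m=1$, $d=\min\{H-3,D\}$, and

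$$
T=\min\Big\{\Big\lceil\frac{A^d}4\Big\rceil,\Big\lfloor\frac1{10\varepsilon}\Big\rfloor,\lfloor\bar S\rfloor\Big\},\qquad R=\Big\lfloor\min\Big\{\frac1{\sqrt{10T\varepsilon}},\frac{\bar S}T\Big\}\Big\rfloor .
$$

The integer $2T-1$ is less than $A^d/2+1$, so it is at most $(A-1)A^{d-1}$. Also $n\le\bar S$ and $8R^2T\varepsilon<1$. So (4) holds, and

$$
n=\Omega\Big(\min\Big\{\bar S,\sqrt{T/\varepsilon}\Big\}\Big)=\Omega\Big(\min\Big\{\bar S,\ \frac1\varepsilon,\ \sqrt{\frac{A^{H-3}}\varepsilon}\Big\}\Big).
$$

Here we used $A^D\ge\bar S$ and $\sqrt{\bar S/\varepsilon}\ge\min\{\bar S,1/\varepsilon\}$. Since $H<8D$, we obtain $n=\Omega(\Gamma/D^2)$. □

*Proof of Theorem 3.* Apply Lemma 6 with tolerance $0$, with $T=m=d=1$, and with

$$
R=\lfloor\min\{1/(10\varepsilon),\,S/28\}\rfloor .
$$

Then $\Delta/2=1/(8R)>\varepsilon$, so the episodes it counts contribute to $N_\varepsilon$. □

*Proof of Theorem 4.* For the upper bound, run BalanceWP with unrounded rewards and the fixed target $v$. Let $\mathcal T$ consist of $v$ minus all sums of fewer than $H$ rewards, so that $L=O(H\log(SA))$. There is a single phase, and Lemmas 2 and 5 bound its failures by $\min\{S^2A,B\}$. If $A^{H-3}\le S$, then $H$ and $\log A$ are $O(\log S)$, and $B=O(SA^{H-2}\log^4S)$.

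For the lower bound, take

$$
R=m=1,\qquad d=\min\{H-3,D\},\qquad T=\min\{\lceil A^d/4\rceil,\lfloor\bar S\rfloor\},
$$

and announce $v=c_0$. By Step 1, every perturbed MDP in Section B.2 has $V^*\ge v$. Every shortfall used in that proof has return at most $c_1<v$. The proof therefore applies with "shortfall" read as "return below $v$". It gives $T(A-1)S/80=\Omega(SA\min\{S,A^{H-3}\}/\log S)$ such episodes in expectation. □

## C Technical Tool

**Lemma 7 (Guessing).** *Let $\sigma$ be uniform on a set of size $N$. Suppose that a random process makes guesses at $\sigma$ and depends on $\sigma$ only through whether they are right. Let $W$ be the number of distinct wrong guesses before the first right one, or in total if none is right. Then*

$$
\mathbb E[W]\ge\frac{N-1}2\,\Pr[\text{some guess is right}].
$$

*Proof.* Fix all randomness other than $\sigma$. Let $Z\le N$ be the number of distinct guesses made when every answer is "wrong". The true run agrees with this run until its first right guess. A right guess therefore occurs with probability $Z/N$, and the mean of $W$ is

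$$
\frac1N\Big(\sum_{i=1}^Z(i-1)+(N-Z)Z\Big)=\frac ZN\Big(N-\frac{Z+1}2\Big)\ge\frac ZN\cdot\frac{N-1}2 .
$$

Averaging over the fixed randomness proves the claim. □
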